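# Bayes-Optimal Node Classification with Ordinal Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chanpuriya and Musco (2022) showed that a simple filter can denoise node features under heterophily, and argued that heterophily by itself does not call for complicated methods. We ask which patterns of compatibility between classes allow *any* efficient method to classify optimally on *every* graph. For labels drawn from a pairwise Markov random field with arbitrary edge weights and node biases, we give a complete answer. If some ordering of the classes makes the compatibility matrix supermodular, then the Bayes risk can be attained within any fixed $\epsilon$ in polynomial time, however noisy the features are. For every other matrix, this takes exponential time at high noise, assuming the randomized Exponential Time Hypothesis. The algorithm applies to every log-supermodular label distribution, with no condition on degrees, coupling strengths, or correlation decay, although no efficient sampler is known for such distributions. It rests on two results. Every log-supermodular distribution on $n$ variables can be sampled in polynomial time within relative entropy $\epsilon n$. Once noisy features are observed, this weak guarantee forces accurate predictions at almost all nodes.

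## 1 Introduction

Node classification combines the features of a node with the tendency of certain classes to be adjacent. Simple graph convolution (SGC) (Wu et al., 2019) exploits homophily, the tendency of neighbors to share a class. Its adaptive variant ASGC (Chanpuriya and Musco, 2022) also handles heterophily, and often performs comparably to deep networks. This suggests that the line between easy and hard problems is not the line between homophily and heterophily. However, the guarantees for ASGC concern the expected adjacency matrix of a block model, and they do not say where the line is.

We locate it for arbitrary graphs. Our benchmark is the Bayes classifier, which no architecture can beat. Computing this classifier is a problem of posterior inference. Even for two homophilous classes, the posterior is a ferromagnetic Ising model with fields of both signs. In the worst case, such models are as hard as approximately counting independent sets in bipartite graphs (#BIS), for which no efficient algorithm is known (Goldberg and Jerrum, 2007). Earlier optimality guarantees therefore restrict the graph or require strong features.

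We show that these restrictions are unnecessary.

- For **every log-supermodular prior**, given only by an evaluation oracle, and every fixed noise level, a polynomial-time algorithm comes within $\epsilon$ of the Bayes risk (Theorem 3). The prior may have any number of ordered classes, higher-order interactions, and arbitrary node biases.
- For pairwise priors, this condition is **exactly the boundary of tractability**. Every compatibility matrix that violates it is exponentially hard, under a standard hypothesis (Theorem 4). The tractable priors include two-class heterophily on bipartite graphs, while the hard matrices include homophily among three unordered classes.
- For pairwise priors of bounded weighted degree, the algorithm can be run as $\mathrm{poly}(1/\epsilon)$ rounds of message passing (Theorem 5).

As a by-product, we approximate the partition function of any log-supermodular model within a factor $e^{\epsilon n}$ in polynomial time (Theorem 1).

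## 2 Background

**Preliminaries** There are $n$ nodes and $r\ge2$ classes $[r]=\{1,\dots,r\}$. We write $\vee$ and $\wedge$ for the entrywise maximum and minimum. A function $F$ on a product of finite totally ordered sets is *supermodular* if
$$F(y\vee z)+F(y\wedge z)\ge F(y)+F(z)\quad\text{for all }y,z.$$
The distribution $\pi=e^F/Z$ is then *log-supermodular*.

Supermodularity is preserved by nonnegative combinations, by adding functions of one variable, by replacing each argument with a nondecreasing function of one variable, and by maximizing over some of the variables (Topkis, 1978). A supermodular function can be maximized exactly with a number of evaluations and arithmetic operations polynomial in the total size of the ordered sets (Schrijver, 2000).

Logarithms are natural, $H$ is entropy, and $h(p)$ is the entropy of a Bernoulli($p$) variable. For a vector $p$, let $h(p)=\sum_i h(p_i)$. Every distribution $\nu$ satisfies
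$$\mathrm{KL}(\nu\|\pi)=\log Z-\mathbb E_\nu F-H(\nu).\tag{1}$$
Let $W(\nu,\nu')$ be the minimum of $\mathbb E\|Y-Y'\|_1$ over couplings of $\nu$ and $\nu'$. Marton's (1986) inequality states that if $\nu'$ is a product distribution on $\{0,1\}^s$, then
$$W(\nu,\nu')\le\sqrt{\tfrac s2\,\mathrm{KL}(\nu\|\nu')}.\tag{2}$$

**Node classification** Labels $y\in[r]^n$ are drawn from a prior $\pi$. Given $y$, the features $x_v$ are independent, and $x_v$ has a known density $\phi_{y_v}$. The posterior is
$$\pi_x(y)\propto\pi(y)\prod\nolimits_v\phi_{y_v}(x_v).$$
If $\pi$ is log-supermodular, then so is $\pi_x$, on the product of the sets $\{k:\phi_k(x_v)>0\}$. The *risk* of a classifier is the expected fraction of nodes it misclassifies. Its *excess risk* is its risk minus the Bayes risk, which is attained by choosing the most probable class of each node under $\pi_x$.

We assume only that $\phi_1,\dots,\phi_r$ are linearly independent. The map $\psi\mapsto(\int\psi\phi_k)_k$ then sends the bounded functions onto $\mathbb R^r$, so some bounded $\psi$ has $\mathbb E[\psi(x_v)\mid y_v]=y_v$. By Hoeffding's lemma, there is a finite $\tau$ with
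$$\mathbb E\big[e^{\lambda(y_v-\psi(x_v))}\mid y_v\big]\le e^{\lambda^2\tau^2/2}\quad\text{for all }\lambda\in\mathbb R.\tag{3}$$
We use only (3), and call $\tau$ the *noise level*. The densities and $\psi$ may also vary between nodes.

The assumption covers the features of Chanpuriya and Musco (2022), namely $x_v=\mu_{y_v}+\mathcal N(0,\sigma^2)$, whenever the class means are distinct. The means need not be in any particular order. If $\mu_k=k$, we may take $\psi(x)=x$ and $\tau=\sigma$. It also covers semi-supervised learning without features, in which each label is revealed with probability $\alpha$; there $\tau\le r/\alpha$.

**Homophily and heterophily** Given a weighted adjacency matrix $A\in\mathbb R_{\ge0}^{n\times n}$, a symmetric *compatibility matrix* $M\in\mathbb R^{r\times r}$, and node biases $b_v:[r]\to\mathbb R$, the *pairwise prior* is
$$\pi(y)\propto\exp\Big(\sum\nolimits_{u<v}A_{uv}M(y_u,y_v)+\sum\nolimits_v b_v(y_v)\Big).\tag{4}$$
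The standard examples are $M=I$ for homophily and $M=-I$ for heterophily.

**Definition 1 (Ordinal Homophily).** *The matrix $M$ is ordinally homophilous if the classes can be ordered so that*
$$M(a,a')+M(b,b')\ge M(a,b')+M(b,a')\quad\text{whenever }a<b\text{ and }a'<b'.$$

In words, a higher class at one end of an edge favors a higher class at the other end. In this ordering, the prior (4) is log-supermodular for all edge weights and biases.

## 3 Methodology

**Lookahead sampling** Our method takes a supermodular function $F$ and approximately samples from $e^F/Z$. For classification, $F$ is the unnormalized log posterior. The method has one hyperparameter, an even integer $L\ge4$. Set
$$N=n(r-1),\qquad\Lambda=\log L,\qquad m=L^6.$$

Encode a labeling $z$ by the $N$ bits $(\iota z)_{v,k}=\mathbf 1\{z_v>k\}$, for $1\le k<r$. This encoding preserves $\vee$ and $\wedge$. For $w\in\{0,1\}^N$, define
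$$G(w)=\max_z\big(F(z)-\Lambda\|w-\iota z\|_1\big),\tag{5}$$
and let $z(w)$ be a maximizer, chosen deterministically. The expression being maximized is supermodular in $(w,z)$. Hence $G$ is supermodular and can be evaluated in polynomial time. Flipping one bit changes $G$ by at most $\Lambda$, however large the couplings in $F$ are.

Put the bits in a uniformly random order, and cut it into consecutive blocks $S_1,\dots,S_L$ of fixed sizes at most $\lceil N/L\rceil$. Empty blocks are allowed. Write $w_\ell$ for the bits in $S_\ell$ and $w_{<\ell}$ for those in earlier blocks. In round $\ell$, we choose probabilities $p\in\mathcal P^{S_\ell}$ from the grid $\mathcal P=\{0,\frac1L,\dots,1\}$, and draw the bits of $w_\ell$ independently with these probabilities. We abbreviate this as $w_\ell\sim p$.

To choose $p$, we simulate the remaining rounds. Draw $U^1,\dots,U^m$ independently and uniformly from $[0,1]^N$, and let $\omega^j(p)$ be the vector with entries $\mathbf 1\{U^j_i\le p_i\}$. Starting from $\hat V_{L+1}=G$, define
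$$\hat Q_\ell(w_{<\ell},p)=h(p)+\frac1m\sum_{j=1}^m\hat V_{\ell+1}\big(w_{<\ell},\omega^j(p)\big),\qquad \hat V_\ell(w_{<\ell})=\max_{p\in\mathcal P^{S_\ell}}\hat Q_\ell(w_{<\ell},p).\tag{6}$$

> **Algorithm 1: Lookahead Sampling**
>
> **Input:** oracle for a supermodular function $F$; even integer $L\ge4$
>
> **Output:** a random labeling
>
> 1. Draw the blocks $S_1,\dots,S_L$ and the vectors $U^1,\dots,U^m$.
> 2. For $\ell=1,\dots,L$: find $p_\ell$ maximizing $\hat Q_\ell(w_{<\ell},\cdot)$, and draw $w_\ell\sim p_\ell$ with fresh randomness.
> 3. Return $z(w)$.

**Intuition** By (1), approximating a distribution in relative entropy means maximizing expected score plus entropy. Mean-field inference does this over product distributions, which can be far from optimal. A constant number of adaptively chosen product distributions turns out to be enough. Choosing them is a planning problem with a constant horizon, and this problem inherits supermodularity from $F$.

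**Further remarks** Each maximization in Algorithm 1 is a single supermodular maximization. For each $k\ge\ell$ and each sequence $(j_\ell,\dots,j_{k-1})\in[m]^{k-\ell}$, introduce a vector of variables $p^{(j_\ell,\dots,j_{k-1})}\in\mathcal P^{S_k}$. Define
$$\Psi=\mathop{\mathbb E}_{j_\ell,\dots,j_L}\Big[G\big(w_{<\ell},\,\omega^{j_\ell}(p^{()}),\,\omega^{j_{\ell+1}}(p^{(j_\ell)}),\dots,\omega^{j_L}(p^{(j_\ell,\dots,j_{L-1})})\big)+\sum_{k=\ell}^Lh\big(p^{(j_\ell,\dots,j_{k-1})}\big)\Big],\tag{7}$$
where the indices are independent and uniform in $[m]$.

Each input bit of $G$ is constant or a nondecreasing function of one variable, and the entropy terms are sums of functions of one variable. Thus $\Psi$ is supermodular. Different branches of the tree of sequences have disjoint variables, so maximizing $\Psi$ over everything except $p^{()}$ gives $\hat Q_\ell(w_{<\ell},p^{()})$. There are at most $Nm^L$ variables, and evaluating $\Psi$ takes at most $m^L$ evaluations of $G$. Algorithm 1 therefore runs in time $L^{O(L)}(nr)^{O(1)}$, counting oracle calls and arithmetic operations.

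## 4 Motivating Example

A relative entropy of $\epsilon n$ is ordinarily too weak to say anything about individual nodes. Take two classes on a connected graph, and let the homophilous couplings grow without bound. The prior then puts mass $\frac12$ on each constant labeling. A sampler that always returns the first of them has relative entropy only $\log2$, yet all its marginals are wrong. In more complicated priors, deciding between such competing phases requires their weights to within a constant factor.

Now observe $x_v=y_v+\mathcal N(0,\sigma^2)$. Under the posterior, the wrong constant labeling has relative entropy about $n/(2\sigma^2)$. For any fixed $\sigma$, a sufficiently small $\epsilon$ excludes it. Theorem 2 shows that features separate competing phases in this way under every log-supermodular prior.

Ordinal homophily differs from homophily in the usual sense:

- The matrix $M=I$ with two classes is ordinally homophilous. So are $M(a,b)=-|a-b|$ and $M(a,b)=-(a-b)^2$ for any $r$, which are natural when the classes are bins of a numerical quantity.
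- The matrix $M=I$ with three classes is not. In any ordering, $M(1,2)+M(2,3)<M(1,3)+M(2,2)$.
- The matrix $M=-I$ with two classes is not either. On a bipartite graph, however, reversing the order of the classes on one side makes the prior log-supermodular. If a graph becomes bipartite after deleting edges of total weight $\gamma n$, its prior is within relative entropy $\gamma n$ of a log-supermodular one. Theorem 3 covers this case too.

## 5 Theoretical Guarantees

We first analyze Algorithm 1 on an arbitrary input.

**Theorem 1 (Effect of Lookahead Sampling).** *Let $F$ be supermodular on a product of $n$ nonempty subsets of $[r]$, and let $\pi=e^F/Z$. The output distribution $\nu$ of Algorithm 1 satisfies*
$$\mathrm{KL}(\nu\|\pi)\le\frac{5N\log L}{\sqrt L}.$$
*The same bound holds for $\mathbb E|\hat V_1-\log Z|$.*

*Proof.* Let $\rho=e^G/Z_G$, a distribution on $\{0,1\}^N$.

*Step 1: replacing $F$ by $G$.* By (5),
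$$G(\iota z)\ge F(z)\qquad\text{and}\qquad G(w)\le F(z(w))-\Lambda\|w-\iota z(w)\|_1.\tag{8}$$
The first inequality gives $Z_G\ge Z$. The second gives, for each $z$,
$$\sum_{w:\,z(w)=z}e^{G(w)}\le e^{F(z)}(1+e^{-\Lambda})^N\le e^{F(z)+N/L}.$$
Hence $0\le\log Z_G-\log Z\le N/L$, and the image of $\rho$ under $w\mapsto z(w)$ is pointwise at most $e^{N/L}\pi$. By the data processing inequality, for the vector $w$ produced by the algorithm,
$$\mathrm{KL}(\nu\|\pi)\le\mathrm{KL}(\mathrm{law}(w)\|\rho)+N/L.\tag{9}$$

*Step 2: the planning problem.* Fix the blocks. Define $Q_\ell$ and $V_\ell$ as in (6), but with the exact expectation over $w_\ell\sim p$ in place of the average over $j$. By induction, flipping one bit changes $V_\ell$ by at most $\Lambda$.

A *strategy* chooses $p_\ell\in\mathcal P^{S_\ell}$ using the past and auxiliary randomness, and then draws $w_\ell\sim p_\ell$. Its *payoff* is $\mathbb E[G(w)+\sum_\ell h(p_\ell)]$. Since $\mathbb E\,Q_\ell(w_{<\ell},p_\ell)=\mathbb E[h(p_\ell)+V_{\ell+1}(w_{<\ell+1})]$, telescoping gives
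$$\text{payoff}=V_1-\sum\nolimits_\ell\mathbb E\big[V_\ell(w_{<\ell})-Q_\ell(w_{<\ell},p_\ell)\big].\tag{10}$$
In particular, $V_1$ is the largest possible payoff. Also, $H(w)\ge\sum_\ell H(w_\ell\mid w_{<\ell},p_\ell)=\mathbb E\sum_\ell h(p_\ell)$. So (1) gives
$$0\le\mathrm{KL}(\mathrm{law}(w)\|\rho)\le\log Z_G-\text{payoff}.\tag{11}$$

*Step 3: a good strategy exists.* Let $w^*\sim\rho$, and define
$$T_\ell=\sum\nolimits_{i\in S_\ell}H(w^*_i\mid w^*_{<\ell})-H(w^*_\ell\mid w^*_{<\ell}).$$
Let $e_j$ be the entropy of the $j$th bit in the random order given the earlier bits, averaged over the order. Since conditioning reduces entropy and the order is exchangeable, $\log2\ge e_1\ge\dots\ge e_N\ge0$. If $S_\ell$ occupies positions $a,\dots,b$, then exchangeability also gives
$$\mathbb E\,T_\ell=\sum\nolimits_{j=a}^b(e_a-e_j)\le(b-a)(e_a-e_b)\le\tfrac NL(e_a-e_b).$$
Summing over the blocks yields $\mathbb E\sum_\ell T_\ell\le N/L$.

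Consider a strategy that builds a sample $w^*\sim\rho$ alongside $w$. In round $\ell$, it computes $q_i=\rho(w^*_i=1\mid w^*_{<\ell})$ for $i\in S_\ell$, and obtains $p_\ell$ by rounding each $q_i$ to the grid in the direction of $\frac12$. This moves each entry by at most $1/L$ and does not decrease its entropy. It then draws $w_\ell\sim p_\ell$, and draws $w^*_\ell$ from an optimal coupling of this law with $\rho(w^*_\ell=\cdot\mid w^*_{<\ell})$.

The expected relative entropy of the latter law from the product of its marginals is $T_\ell$. By (2), Jensen's inequality, and Cauchy–Schwarz,
$$\mathbb E\|w-w^*\|_1\le\sum\nolimits_\ell\sqrt{\tfrac12|S_\ell|T_\ell}+\frac NL\le\sqrt{\tfrac N2\sum\nolimits_\ell T_\ell}+\frac NL.$$
Averaged over the blocks, this is at most $2N/\sqrt L$. Moreover,
$$\mathbb E\sum\nolimits_\ell h(p_\ell)\ge\sum\nolimits_\ell\sum\nolimits_{i\in S_\ell}H(w_i^*\mid w^*_{<\ell})\ge H(\rho),$$
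and $G(w)\ge G(w^*)-\Lambda\|w-w^*\|_1$. Since $\mathbb E_\rho G+H(\rho)=\log Z_G$, we obtain
$$\mathbb E\,V_1\ge\log Z_G-2\Lambda N/\sqrt L.\tag{12}$$

*Step 4: simulation is accurate.* Let $D$ be the maximum over all $(\ell,w_{<\ell},p)$ of
$$\Big|\frac1m\sum\nolimits_jV_{\ell+1}\big(w_{<\ell},\omega^j(p)\big)-\mathbb E_{w_\ell\sim p}V_{\ell+1}(w_{<\ell},w_\ell)\Big|.$$
Each difference is a centered function of the $mN$ independent variables $U^j_i$, and each variable changes it by at most $\Lambda/m$. By the bounded differences inequality, it is subgaussian with variance proxy $N\Lambda^2/(4m)$. There are at most $L(L+1)^N$ triples, so
$$\mathbb E\,D\le\sqrt{\frac{N\Lambda^2}{2m}\log\big(2L(L+1)^N\big)}\le\Lambda N\sqrt{L/m}=\Lambda NL^{-5/2}.$$

Backward induction in (6) gives $|\hat Q_\ell-Q_\ell|\le LD$ and $|\hat V_\ell-V_\ell|\le LD$ everywhere. Thus each choice made by Algorithm 1 satisfies $V_\ell-Q_\ell\le2LD$. By (10) and (12), its expected payoff is at least
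$$\mathbb E\,V_1-2L^2\,\mathbb E\,D\ge\log Z_G-4\Lambda N/\sqrt L.$$
Apply (11), average over the blocks using convexity of relative entropy, and then apply (9). The resulting bound is $4\Lambda N/\sqrt L+N/L\le5\Lambda N/\sqrt L$.

Finally, $V_1\le\log Z_G$ by (11). Hence $|\hat V_1-\log Z|\le LD+(\log Z_G-V_1)+N/L$, and the expectation obeys the same bound. ∎

Running time polynomial in $L$ would allow $L=\mathrm{poly}(n)$, and would give a fully polynomial approximation scheme for #BIS. For classification, constant $L$ is enough, as we show next. We allow the true label distribution $\pi^*$ to differ from the prior $\pi$ used by the algorithm.

**Theorem 2 (Effect of Noisy Features).** *Let $\pi$ be log-supermodular on $[r]^n$. Let the labels be drawn from any distribution $\pi^*$, and let the features $x$ have noise level $\tau$. For every family of distributions $\nu_x$,*
$$\mathbb E\,W(\nu_x,\pi^*_x)\le2\tau\sqrt{n\big(\mathbb E\,\mathrm{KL}(\nu_x\|\pi_x)+2\,\mathrm{KL}(\pi^*\|\pi)\big)}.$$

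*Proof.* We may assume that the right side is finite. Given $x$, couple $Y\sim\nu_x$ and $Y'\sim\pi^*_x$ by generating the bits of $\iota Y$ and $\iota Y'$ in order. At step $i$, let $a_i$ and $a_i'$ be the probabilities that the respective bits equal $1$, each conditioned on the earlier bits of its own vector. Draw one fresh uniform variable, and threshold it at $a_i$ and at $a'_i$.

Given both pasts, the $i$th bits of $\iota(Y\vee Y')$ and $\iota(Y\wedge Y')$ are Bernoulli with parameters $\max(a_i,a_i')$ and $\min(a_i,a_i')$. Their entropies sum to $h(a_i)+h(a_i')$. Conditioning on less can only increase entropy, so the chain rule gives, for each $x$,
$$H(Y\vee Y')+H(Y\wedge Y')\ge H(Y)+H(Y').\tag{13}$$

Let $P$ be the joint law of features and labels under the prior $\pi$. Let $P_1,P_2,P_\vee,P_\wedge$ be the joint laws of $x$ with $Y$, $Y'$, $Y\vee Y'$, and $Y\wedge Y'$, respectively. These four laws have the same $x$-marginal. Combining (1), (13), and the log-supermodularity of $\pi_x$ with the chain rule for relative entropy gives
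$$\mathrm{KL}(P_\vee\|P)+\mathrm{KL}(P_\wedge\|P)\le\mathrm{KL}(P_1\|P)+\mathrm{KL}(P_2\|P).$$
Here $\mathrm{KL}(P_2\|P)=\mathrm{KL}(\pi^*\|\pi)$. By data processing for the $x$-marginal, $\mathrm{KL}(P_1\|P)\le\mathrm{KL}(\pi^*\|\pi)+\mathbb E\,\mathrm{KL}(\nu_x\|\pi_x)$. Therefore
$$\mathrm{KL}(P_\vee\|P)+\mathrm{KL}(P_\wedge\|P)\le\kappa:=\mathbb E\,\mathrm{KL}(\nu_x\|\pi_x)+2\,\mathrm{KL}(\pi^*\|\pi).$$

Now consider the total residual $R(x,y)=\sum_v(y_v-\psi(x_v))$. By (3), $\mathbb E_Pe^{\lambda R}\le e^{\lambda^2n\tau^2/2}$. For any law $P'$ and any $\lambda$, the variational formula for relative entropy then gives $\lambda\,\mathbb E_{P'}R\le\mathrm{KL}(P'\|P)+\lambda^2n\tau^2/2$. Optimizing over $\lambda$,
$$|\mathbb E_{P'}R|\le\tau\sqrt{2n\,\mathrm{KL}(P'\|P)}.$$
Since $\|Y-Y'\|_1=R(x,Y\vee Y')-R(x,Y\wedge Y')$, we conclude that
$$\mathbb E\|Y-Y'\|_1\le\tau\sqrt{2n}\Big(\sqrt{\mathrm{KL}(P_\vee\|P)}+\sqrt{\mathrm{KL}(P_\wedge\|P)}\Big)\le2\tau\sqrt{n\kappa}.\qquad∎$$

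Informally, if two distant labelings were both plausible, then so would be their maximum and their minimum. These have very different sums, whereas the features determine the sum of the labels to within about $\tau\sqrt n$. Our main result follows.

**Theorem 3 (Bayes-Optimal Classification).** *Let $\pi$ be any log-supermodular prior on $[r]^n$, given by an oracle for its unnormalized logarithm, and let the features have noise level $\tau$. For every $\epsilon>0$, a randomized classifier running in time*
$$\exp\big(\tilde O(r^2\tau^4/\epsilon^4)\big)\cdot(nr/\epsilon)^{O(1)}$$
*has excess risk at most $\epsilon$. If the labels are instead drawn from $\pi^*$ with $\mathrm{KL}(\pi^*\|\pi)\le\gamma n$, the same classifier has excess risk at most $\epsilon+6\tau\sqrt\gamma$ under $\pi^*$.*

*Proof.* Choose the least even $L\ge4$ such that $\delta:=5r\log L/\sqrt L\le\epsilon^2/(64\tau^2)$. Run Algorithm 1 independently $t=\lceil4r/\epsilon^2\rceil$ times on the log posterior, and give each node its most frequent class. The running time follows from Section 3.

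Let $\nu_x$ be the output distribution of one run. Theorem 1 gives $\mathrm{KL}(\nu_x\|\pi_x)\le\delta n$ for every $x$, so Theorem 2 gives
$$\tfrac1n\,\mathbb E\,W(\nu_x,\pi^*_x)\le2\tau\sqrt{\delta+2\gamma}.\tag{14}$$
The $\ell_1$ distances between the node marginals of $\nu_x$ and $\pi_x^*$ sum to at most $2W(\nu_x,\pi^*_x)$. The empirical class frequencies at a node are within $\sqrt{r/t}$ of its marginal under $\nu_x$, in expected $\ell_1$ distance. Finally, choosing the mode of a vector $\hat q$ instead of the mode of $q$ loses at most $\|q-\hat q\|_1$ in $q$-probability. The excess risk is therefore at most
$$4\tau\sqrt{\delta+2\gamma}+\sqrt{r/t}\le\epsilon+6\tau\sqrt\gamma.\qquad∎$$

Equation (14) gives more than classification: a single run samples the whole posterior with small transport error per node. We now show that no other compatibility matrix admits such a guarantee. The randomized Exponential Time Hypothesis (ETH) states that, for some $c>0$, no randomized algorithm solves 3-SAT on $t$ variables in time $O(2^{ct})$.

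**Theorem 4 (Dichotomy for Compatibility Matrices).** *Fix a rational symmetric matrix $M$ and distinct rational class means $\mu_1,\dots,\mu_r$. Consider classification under the prior (4), with features $x_v=\mu_{y_v}+\mathcal N(0,\sigma^2)$, where $A$, the biases, and $x$ are the input.*

1. *If $M$ is ordinally homophilous, then for all fixed $\sigma,\epsilon>0$, excess risk $\epsilon$ is attainable on all instances in polynomial time.*
2. *Otherwise, assuming randomized ETH, there are $\sigma_0,\epsilon_0>0$ such that for every fixed rational $\sigma\ge\sigma_0$, no algorithm running in time $2^{o(n)}$ attains excess risk $\epsilon_0$ on all instances. This holds even for graphs with $O(n)$ edges and parameters of $O(\log n)$ bits.*

Here features are read to polynomially many bits. This does not affect part 1, since changing $F$ uniformly by at most $\delta n$ changes (1) by at most $2\delta n$.

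*Proof.* Part 1 is a case of Theorem 3. We prove part 2.

*Step 1: an obstruction to ordering.* For ordered pairs $p=(a,b)$ and $p'=(a',b')$ of distinct classes, write $\bar p=(b,a)$ and
$$\Delta(p,p')=M(a,a')+M(b,b')-M(a,b')-M(b,a').$$
Then $\Delta$ is symmetric, and $\Delta(\bar p,p')=-\Delta(p,p')$. Form a graph on ordered pairs by joining $p$ and $p'$ when $\Delta(p,p')>0$. Reversal is an automorphism of this graph. We claim that some $p$ is connected to $\bar p$.

Suppose not. Then reversal matches the connected components in pairs. Choose one component from each pair, and let $\mathcal T$ be their union. It contains exactly one of $p$ and $\bar p$ for each $p$, so it is a tournament on the classes. If $p,p'\in\mathcal T$, then $\Delta(p,p')\ge0$, since otherwise $p$ would be adjacent to $\bar p'\notin\mathcal T$.

If $p_1,\dots,p_k$ form a directed cycle in $\mathcal T$, then $\sum_i\Delta(p_i,p')$ telescopes to zero. Each term therefore vanishes for every $p'\in\mathcal T$, and hence for every $p'$. Order the classes so that arcs between different strongly connected components of $\mathcal T$ point forward. Every forward pair $p$ then either belongs to $\mathcal T$ or has $\Delta(p,\cdot)=0$. This ordering satisfies Definition 1, a contradiction.

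We thus have a walk from some $p$ to $\bar p$. Following it with its image under reversal gives a walk from $p$ to $p$.

*Step 2: encoding a formula.* Randomized ETH implies that 3-SAT remains exponentially hard for formulas with at most one solution (Calabro et al., 2008). The sparsification lemma writes a 3-CNF formula as a disjunction of $2^{\beta t}$ such formulas with $O_\beta(t)$ clauses each, for any $\beta>0$ (Impagliazzo et al., 2001). Hence there are $C,c>0$ such that no randomized algorithm running in time $O(2^{ct})$ finds the solution of every uniquely satisfiable 3-CNF formula with $t$ variables and at most $Ct$ clauses.

Write such a formula as a circuit of $O(t)$ AND gates with possibly negated inputs. For a gate with $0/1$ inputs $\alpha,\alpha'$ and output $g$, the penalty $\alpha\alpha'-2(\alpha+\alpha')g+3g$ is zero if $g=\alpha\alpha'$ and at least one otherwise. Add a unit penalty for a false circuit output. In $\pm1$ variables, the negative total penalty is a quadratic function $f(s)$ with $O(t)$ variables and terms. It has a unique maximizer, which extends the solution of the formula.

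We realize $f$ by a pairwise prior. Large biases can restrict a node to a pair of classes $(a,b)$, which we identify with the spins $+1$ and $-1$. For nodes $u,v$ restricted to $p',p''$, we have
$$M(y_u,y_v)=\tfrac14\Delta(p',p'')\,s_us_v+\text{terms involving at most one node},$$
and biases can cancel the latter terms. So when $\Delta(p',p'')>0$, an edge can implement any positive coupling.

Give each variable of $f$ a node restricted to $p$, and implement the linear terms by biases. For each term $Js_us_v$, join $u$ to $v$ by a path with new interior nodes. Restrict these nodes according to the walk from $p$ to $p$ if $J>0$, and the walk from $p$ to $\bar p$ if $J<0$. Use coupling $|J|$ on the first edge and $2|J|$ on the others, with spins oriented as in the walk. For any values of the endpoints, the unique optimal interior satisfies every edge except possibly the first. Its value is $Js_us_v$ plus a constant.

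The resulting graph has $n=\Theta(t)$ nodes and $O(n)$ edges. It has a unique optimal labeling $y^*$, separated from the others by a constant gap. Multiplying all weights and biases by a sufficiently large multiple of $n$ gives $\pi(y^*)\ge1-2^{-n}$. The Bayes risk is then at most $2^{-n}$.

*Step 3: simulating the features.* Suppose an algorithm has excess risk at most $\epsilon_0$. For large $n$, its risk conditional on $y=y^*$ is at most $2\epsilon_0$. On features generated from $y^*$, it therefore outputs a labeling within Hamming distance $4\epsilon_0n$ of $y^*$ with probability at least $\frac12$.

Run it instead on features generated from the all-ones labeling, and let $\theta$ be the probability of the same event. The relative entropy between the two feature laws is at most $\kappa n$, where $\kappa=\max_k(\mu_k-\mu_1)^2/(2\sigma^2)$. Data processing gives $\kappa n\ge\frac12\log(1/\theta)-\log2$, so $\theta\ge\frac14e^{-2\kappa n}$.

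Repeat this $O(e^{2\kappa n})$ times. After each run, read off an assignment to the formula's variables, treating invalid classes arbitrarily, and test every assignment within distance $4\epsilon_0n$ of it. This finds the solution with constant probability in time
$$\exp\big((2\kappa+h(4\epsilon_0)+o(1))\,n\big).$$
For large $\sigma_0$ and small $\epsilon_0$, this is $O(2^{ct})$, a contradiction. ∎

## 6 Related Work

**Addressing heterophily** Ma et al. (2021) and Chanpuriya and Musco (2022) exhibit heterophilous block models on which graph convolution is effective. Such results analyze particular methods on particular graph models. Theorem 4 concerns all efficient methods and all graphs. Our model draws labels on a fixed graph, and it does not subsume the stochastic block model, whose posterior also has weak interactions between non-adjacent nodes.

**Optimal inference on graphs** Message passing has optimality guarantees on locally tree-like block models (Yu and Polyanskiy, 2022; Baranwal et al., 2023), where Baranwal (2026) also quantifies the value of depth. The closest result to Theorem 3 is that of El Alaoui and Montanari (2019). They show that local algorithms are nearly optimal for edge observations with a small fraction of revealed labels, provided that the graphs have an amenable local limit, which excludes expanders. Helmuth et al. (2021) handle Ising models on arbitrary bounded-degree graphs when the fields are independent and have sufficiently large variance, the analogue of strong features. Rebeschini and van Handel (2015) show that monotone random fields that are mixing remain so after conditioning on observations. Theorem 3 assumes no geometry, no mixing, and no threshold on the signal strength. To our knowledge, it is the first guarantee of its kind for general log-supermodular priors.

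**Log-supermodular models** The most probable labeling of a binary homophilous model is given by a minimum cut (Greig et al., 1989), but it need not minimize the number of errors. Jerrum and Sinclair (1993) approximate the ferromagnetic Ising partition function in a uniform field. Djolonga and Krause (2014) and Ruozzi (2012) give variational bounds for general log-supermodular models. Weller and Jebara (2013) optimize the Bethe approximation by discretizing marginals and using submodularity, an idea that we share. These bounds can differ from $\log Z$ by a constant multiple of $n$. Jain et al. (2019) obtain error $\epsilon n$ for models in the mean-field regime, whereas Theorem 1 has no such condition.

**Techniques** The entropy estimate in Step 3 of Theorem 1 is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), which Anari et al. (2024) apply to parallel sampling. Hazan and Jaakkola (2012) express $\log Z$ through $n$ alternating expectations and maximizations, and planning on a sampled tree follows Kearns et al. (2002). Inequality (13) is an entropic form of the four functions theorem (Ahlswede and Daykin, 1978); see Gozlan et al. (2021) for transport proofs of that theorem. The graph on pairs of classes in Theorem 4 comes from the classification of conservative valued constraint problems (Kolmogorov and Živný, 2013), and the tournament argument from the related work of Cohen et al. (2008). Simulating weak side information at a small exponential cost follows Ghoshal et al. (2025). The new ingredients are the reduction of sampling to supermodular planning with a constant horizon, and the inequality of Theorem 2.

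## 7 Conclusion

Nearly Bayes-optimal node classification takes polynomial time under every log-supermodular prior. Among compatibility matrices, and assuming randomized ETH, ordinal homophily is both necessary and sufficient for such a guarantee on all graphs and at all noise levels. The difficulty is thus governed by whether the classes can be ordered consistently along the edges, rather than by how often neighbors agree.

Our results are theoretical. They assume that the model is known, at least approximately, and the dependence on $1/\epsilon$ is exponential. The hard instances use node biases and weights that grow with $n$. It remains open whether the dependence on $1/\epsilon$ in Theorem 3 can be made polynomial, and whether homophily among three unordered classes is tractable without node biases.

## 8 Appendix

### 8.1 Message Passing Interpretation of Lookahead Sampling

For pairwise priors of bounded weighted degree, the exact maximizations in Algorithm 1 can be replaced by a constant number of propagation steps.

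**Theorem 5 (Constant Depth Suffices).** *Fix an ordinally homophilous matrix $M$. Consider the prior (4) with arbitrary biases, on a graph whose weighted degrees are at most $d$. A message passing algorithm with a shared random seed attains excess risk $\epsilon$ in $\mathrm{poly}(d,\tau,1/\epsilon)$ rounds. The dimension of its messages does not depend on the graph.*

*Proof.* Order the classes as in Definition 1, and let
$$c_{kl}=M(k+1,l+1)-M(k+1,l)-M(k,l+1)+M(k,l)\ge0.$$
Up to a constant, the log posterior is $F(z)=B(\iota z)+\sum_v\tilde b_v(z_v)$, where
$$B(w)=\sum\nolimits_{u<v}A_{uv}\sum\nolimits_{k,l}c_{kl}\,w_{u,k}\,w_{v,l}$$
and $\tilde b_v$ depends only on the bias, feature, and weighted degree of $v$. Flipping a bit changes $B$ by at most $\Lambda_0=d\sum_{k,l}c_{kl}$. In place of (5), use
$$G(w)=B(w)+\sum\nolimits_v\max_k\big(\tilde b_v(k)-(\Lambda+\Lambda_0)\|w_v-\iota k\|_1\big),$$
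where $w_v$ denotes the bits of node $v$, and let $z(w)$ consist of the maximizers. This function is supermodular and satisfies (8). Flipping a bit changes it by at most $\Lambda'=\Lambda+2\Lambda_0$. Thus Step 1 of Theorem 1 is unchanged, and Steps 2–4 hold with $\Lambda'$ in place of $\Lambda$.

The objective $\Psi$ in (7) is now a sum of supermodular terms, each involving the variables of one node or of two adjacent nodes. Index its scalar variables by $a$. If $a$ belongs to round $k$, it appears in a fraction $\alpha_a=m^{-(k-\ell)}$ of the index sequences. Hence $\sum_a\alpha_a\le N$, and the largest changes that variable $a$ can cause in the individual terms sum to at most $(\Lambda'+1)\alpha_a$.

Relax each variable to a vector $u_a\in[0,1]^L$ with nonincreasing entries, and define
$$p_a(u,\theta)=\tfrac1L\,\#\{i:u_{a,i}>\theta\},\qquad\bar\Psi(u)=\int_0^1\Psi(p(u,\theta))\,d\theta.$$
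This is the Lovász extension. For a supermodular function, it is concave, has the same maximum, and has at each point a supergradient whose entries are increments of the function in the corresponding variables (Bach, 2019). Summing these supergradients over the terms of $\Psi$ gives a supergradient of $\bar\Psi$ with entries bounded by $(\Lambda'+1)\alpha_a$. It can be computed with one exchange between neighbors.

Run $L^5$ steps of projected supergradient ascent in the norm $\|u\|^2=\sum_a\alpha_a\|u_a\|_2^2$. The projection acts on each $u_a$ separately. The domain has diameter at most $\sqrt{NL}$, and the supergradients have dual norm at most $(\Lambda'+1)\sqrt{NL}$. With the standard step size, the averaged iterate $u$ is therefore within $(\Lambda'+1)NL^{-3/2}$ of optimal.

Round $u$ with a shared uniform threshold $\theta$, and take the variables $p^{()}$ as $p_\ell$. Since $\hat Q_\ell(w_{<\ell},p^{()})\ge\Psi(p)$, this choice maximizes $\hat Q_\ell$ up to the same error in expectation. Over $L$ rounds, these errors add at most $(\Lambda'+1)N/\sqrt L$ to the loss in (10). The output distribution thus satisfies
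$$\mathrm{KL}(\nu_x\|\pi_x)\le(5\Lambda'+2)N/\sqrt L$$
after $O(L^6)$ rounds of communication, with messages of dimension $L^{O(L)}$. Choose $L=\mathrm{poly}(d,\tau,1/\epsilon)$, run independent copies in parallel, and conclude as in Theorem 3. ∎
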